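# Sharp bounds for nearly optimal numerical approximation of a linear operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a bounded linear operator between real Hilbert spaces. An element $Su$ is to be approximated from a prescribed set $K$, given only exact linear data $Nu=v$ and the bound $\|u\|\le1$. For a finite-dimensional subspace $K$, Weinberger obtained the approximation of least maximum error from a linear system whose multiplier depends on $v$. We extend his theorem to closed convex $K$ and find the sharp factor by which the error can grow when the multiplier is not the optimal one.

When $K$ is a closed subspace, we construct a linear approximation whose maximum error is, for every admissible $v$, at most
$$\Big(2\cos\frac\pi7-1\Big)\sqrt{2\cos\frac\pi7}=1.07649\ldots$$
times the optimal error. No smaller constant serves for all problems. If one may choose among $k$ linear operators, the best constant is $1+(1+o(1))/(8k^2)$.

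## 1. Introduction

Suppose that all we know about an element $u$ of a Hilbert space $B$ is that $Nu=v$ and $\|u\|\le1$. We want to compute $Su$, where $S$ is a bounded linear operator into a Hilbert space $\Sigma$, such as the solution operator of a boundary value problem. The error guaranteed by an answer $z$ is
$$d(z;v)=\sup\{\|Su-z\|:\ Nu=v,\ \|u\|\le1\}.$$
If $z$ is unrestricted, the hypercircle argument of Golomb and Weinberger [7] shows that the best answer is linear in $v$. (See also Micchelli and Rivlin [10].)

Weinberger [12, Theorem 3.1] required $z$ to lie in a finite-dimensional subspace $K$. He showed that the minimizer of $d(z;v)$ solves a linear system containing a multiplier $\lambda(v)$, which is fixed by a nonlinear condition. He also showed that this minimizer is usually not linear in $v$. His theorem thus leaves two questions. How much is lost by using a different multiplier? How much must be lost by using a linear method?

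Restricted approximations have since been studied as conditional algorithms, beginning with Kacewicz, Milanese, and Vicino [9]. Garulli, Vicino, and Zappa [6] reduced the problem for a finite-dimensional ellipsoid to a scalar equation. The result closest to ours is due to Garulli, Kacewicz, Vicino, and Zappa [5]. They showed, for general compact sets of possible solutions in a Hilbert norm, that projecting the unrestricted center onto $K$ loses at most the factor $\sqrt{4/3}=1.1547\ldots$, and that this is sharp for that method. In our problem the method is linear, and I know of no smaller constant in the literature for any linear method.

Davis, Kahan, and Weinberger [3] found all linear methods which minimize the supremum of the error over $v$. Such a method can lose an arbitrarily large factor at a particular $v$, as Example 6.1 shows. Other work treats unrestricted centers for inexact data (Beck and Eldar [1], Foucart and Liao [4]) and the numerical computation of restricted centers (Paruchuri and Chatterjee [11]).

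In Section 3 we allow $K$ to be any nonempty closed convex set and the data to be infinite in number. We find the sharp loss factor as a function of two multipliers, the one used and the optimal one. Weinberger's theorem is the case in which they agree, and $\sqrt{4/3}$ is the value at one corner of their range.

In Section 4 we show that the best constant for linear methods with values in a closed subspace is exactly $1.07649\ldots$. Section 5 treats $k$ linear operators, and Section 6 contains examples. Like Weinberger's, our formulas use the norm of $S$ on the null space of $N$.

## 2. Formulation of the problem

Let $B$, $\Sigma$, and $E$ be real Hilbert spaces. Let $S:B\to\Sigma$ and $N:B\to E$ be bounded and linear, with $N$ onto. Let $\Pi$ be the orthogonal projection onto the null space of $N$, and let $q=N^*(NN^*)^{-1}v$ be the solution of $Nu=v$ of least norm. We call $v$ *admissible* if $\|q\|\le1$.

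Let $K\subset\Sigma$ be nonempty, closed, and convex. The optimal error is
$$\delta(v)=\inf_{z\in K}d(z;v).$$
We write $Q$ for the nearest point map onto $K$, and $P=I-Q$. Both maps are nonexpansive, and $Qf$ is characterized in $K$ by
$$(f-Qf,\ z-Qf)\le0\qquad\text{for all }z\in K. \tag{2.1}$$

Put $\kappa=\|S\Pi\|$. If $\kappa=0$, the data determine $Su$ and $QSq$ is optimal. We therefore assume throughout that $\kappa>0$, and set
$$A=\kappa^{-2}S\Pi S^*,\qquad s=\kappa(1-\|q\|^2)^{1/2}.$$
Since $0\le A\le I$, we have two seminorms
$$|f|_1=(Af,f)^{1/2},\qquad |f|_0=((I-A)f,f)^{1/2},$$
whose squares add up to $\|f\|^2$. This splitting is suggested by Halmos's theory of two subspaces [8].

For $0\le t\le1$ consider the system
$$r=q+t\kappa^{-2}\Pi S^*y,\qquad z=QSr,\qquad y=Sr-z. \tag{2.2}$$
When $K$ is the range of an interpolation operator $M$, this is the system (2.8) of [12], with $z=Ma$ and $\lambda=\kappa^2/t$. It is equivalent to the equation $y=P(Sq+tAy)$. For $t<1$ the contraction principle gives a unique solution $\{r_t,z_t,y_t\}$, which is continuous in $t$. This solution is linear in $v$ if $K$ is a subspace. Every solution of (2.2) satisfies
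$$Sq-z=(I-tA)y,\qquad \kappa^2(1-\|r\|^2)=s^2-t^2|y|_1^2. \tag{2.3}$$

**LEMMA 2.1.** *For each admissible $v$ there are a number $\tau\in[0,1]$ and a solution $\{\hat r,\hat z,\hat y\}$ of (2.2) with $t=\tau$ such that*
$$\|\hat r\|\le1,\qquad(1-\tau)(1-\|\hat r\|)=0. \tag{2.4}$$

Proof. Let $U$ be the closed ball of radius $s/\kappa$ about $0$ in the null space of $N$. The map $F(h)=\kappa^{-2}\Pi S^*P(Sq+Sh)$ is nonexpansive on this null space. Following it by the nearest point map onto $U$ gives a nonexpansive map of $U$ into itself.

By Browder's theorem [2], a nonexpansive self-map of a nonempty closed bounded convex set in a Hilbert space has a fixed point. Here a fixed point satisfies $h=\tau F(h)$ with $0\le\tau\le1$, where either $\tau=1$ or $\|h\|=s/\kappa$. Take $\hat r=q+h$. ∎

We call any such $\tau$ an *optimal parameter* for $v$.

**LEMMA 2.2.** *Let $v$ be admissible and $z\in\Sigma$.*

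*(a) If $Sq-z=Af+(I-A)g$, then $d(z;v)^2\le(|f|_1+s)^2+|g|_0^2$.*

*(b) If $Nr=v$ and $\|r\|\le1$, then $d(z;v)^2\ge\|Sr-z\|^2+\kappa^2(1-\|r\|^2)$.*

Proof. Write $u=q+h$ with $Nh=0$ and $\|h\|\le s/\kappa$. For a unit vector $e\in\Sigma$ we have $\|\Pi S^*e\|=\kappa|e|_1$, so that
$$(Su-z,e)\le(|f|_1+s)|e|_1+|g|_0|e|_0.$$
Schwarz's inequality gives (a).

For (b) we use a device from [12]. Let $h$ be a unit vector with $Nh=0$. The condition $\|r+\theta h\|=1$ reads $\theta^2+2\theta(r,h)=1-\|r\|^2$. Its roots have a nonpositive product, so we can give them probabilities which make the mean of $\theta$ zero. The mean of $\theta^2$ is then $1-\|r\|^2$, and the mean of $\|S(r+\theta h)-z\|^2$ is
$$\|Sr-z\|^2+(1-\|r\|^2)\|Sh\|^2.$$
This is at most $d(z;v)^2$. Take the supremum over $h$. ∎

## 3. The main theorem

For $0\le t<1$ and $0\le\tau\le1$, let $R(t,\tau)$ be the solution $R\ge1$ of
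$$2(R-1)\Big(1+\sqrt{1-\tau^2/R}\Big)=\frac{(t-\tau)^2}{1-t}. \tag{3.1}$$
The left side increases from $0$ to $\infty$, so there is exactly one solution.

**THEOREM 3.1.** *Let $K$ be nonempty, closed, and convex, let $v$ be admissible, and let $\tau,\hat r,\hat z,\hat y$ be as in Lemma 2.1.*

*(i) The unique optimal approximation is $\hat z$. Its error is given by $\delta(v)^2=\|\hat y\|^2+\kappa^2(1-\|\hat r\|^2)$, and*
$$d(z;v)^2\ge\delta(v)^2+\|z-\hat z\|^2\qquad\text{for }z\in K. \tag{3.2}$$

*(ii) For every $t\in[0,1)$,*
$$d(z_t;v)^2\le R(t,\tau)\,\delta(v)^2. \tag{3.3}$$
*For each pair $(t,\tau)$ there is a problem in which equality holds with $\delta(v)>0$.*

*(iii) If $K$ is a closed subspace, then for $t\in[0,1)$ we also have*
$$d(z_t;v)^2\le\Big[1+\frac{(t-\tau)^2}{4}\max\Big\{\frac1{1-t},\ \frac{2\tau}{2-t-\tau}\Big\}\Big]\delta(v)^2. \tag{3.4}$$
*This factor is the best possible for subspaces whenever the first entry gives the maximum, in particular when $t\ge\tau$ or $\tau\le2/3$.*

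For finite-dimensional $E$ and a finite-dimensional subspace $K$, part (i) is Weinberger's characterization, with $\lambda(v)=\kappa^2/\tau$. The main additions are (ii) and (iii). Note that $R(t,t)=1$ and $R(0,1)=4/3$, while $R(t,0)=(2-t)^2/(4-4t)$ is the constant of the Kantorovich inequality.

Proof. (i) Define $X,Y\ge0$ by
$$X^2=|\hat y|_1^2+\kappa^2(1-\|\hat r\|^2),\qquad Y=|\hat y|_0.$$
By (2.3) and (2.4), $s=\tau X$ and $(1-\tau)|\hat y|_1=(1-\tau)X$. Lemma 2.2(a) with $f=(1-\tau)\hat y$ and $g=\hat y$ gives $d(\hat z;v)^2\le X^2+Y^2$.

For $z\in K$, (2.1) gives $\|S\hat r-z\|^2\ge\|\hat y\|^2+\|z-\hat z\|^2$. Hence $d(z;v)^2\ge X^2+Y^2+\|z-\hat z\|^2$ by Lemma 2.2(b). This proves (i), with $\delta(v)^2=X^2+Y^2$.

(ii) Lemma 2.2(a) gives
$$d(z_t;v)^2\le\big((1-t)|y_t|_1+\tau X\big)^2+|y_t|_0^2. \tag{3.5}$$
By (2.1) we have $(y_t,\hat z-z_t)\le0$. In view of (2.3), this yields
$$(1-t)|y_t|_1^2+|y_t|_0^2\le(y_t,(I-\tau A)\hat y)\le(1-\tau)|y_t|_1X+|y_t|_0Y. \tag{3.6}$$

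If $t=\tau$, then $z_t=\hat z$ and (3.3) is an equality. Suppose that $t\ne\tau$, so that $R=R(t,\tau)>1$. Put $\alpha=\sqrt{1-t}$ and write
$$\alpha|y_t|_1=\rho\cos\phi,\qquad|y_t|_0=\rho\sin\phi,\qquad\rho\ge0,\quad0\le\phi\le\pi/2.$$
Then (3.6) implies
$$\rho\le(1-\tau)\alpha^{-1}X\cos\phi+Y\sin\phi. \tag{3.7}$$
Substituting in (3.5), we obtain $d(z_t;v)\le|T(X,Y)^{\mathsf T}|$, where
$$T=\begin{pmatrix}\tau+(1-\tau)\cos^2\phi&\alpha\cos\phi\sin\phi\\ (1-\tau)\alpha^{-1}\cos\phi\sin\phi&\sin^2\phi\end{pmatrix}.$$

Let $x=\sin^2\phi$. The trace of $T$ is $1+\tau x$ and its determinant is $\tau x$, so its eigenvalues are $1$ and $\tau x$. Also
$$\operatorname{tr}T^*T=1+\tau^2x^2+\frac{(t-\tau)^2}{1-t}\,x(1-x).$$
With $\theta=\sqrt{1-\tau^2/R}$, equation (3.1) gives
$$\begin{aligned}\det(RI-T^*T)&=(R-1)(R-\tau^2x^2)-2R(R-1)(1+\theta)x(1-x)\\&=R(R-1)\,[1-(1+\theta)x]^2.\end{aligned}$$
The smaller eigenvalue of $T^*T$ is at most $\tau x<R$. Therefore $\|T\|^2\le R$, with equality when $x=1/(1+\theta)$. This proves (3.3).

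To obtain equality in (3.3), fix this value of $x$. The entries of $T$ are nonnegative, so there is a unit vector $\eta=(X,Y)$ with $X,Y\ge0$ and $T^*T\eta=R\eta$. Define $\rho$ by equality in (3.7), and put $y=(\rho\alpha^{-1}\cos\phi,\ \rho\sin\phi)$. Take
$$B=\Sigma=\mathbb R^2,\qquad Su=(u_1,0),\qquad Nu=u_2,\qquad v=\sqrt{1-\tau^2X^2}.$$
Then $\kappa=1$, $A=\operatorname{diag}(1,0)$, and $Sq=0$. Let $K$ be the segment with ends $z'=-(I-\tau A)\eta$ and $z''=-(I-tA)y$.

We have $T\eta=\tau A\eta-z''$, so $\zeta=z'-z''$ equals $T\eta-\eta$. Equality in (3.7) gives $(y,\zeta)=0$. The Cayley–Hamilton theorem gives $T\zeta=\tau x\zeta$. Hence
$$R(\eta,\zeta)=(T\eta,T\zeta)=\tau x(\eta+\zeta,\zeta),$$
and so $(\eta,\zeta)\ge0$. By (2.1), $Q(\tau A\eta)=z'$ and $Q(tAy)=z''$.

Thus $\tau$ is an optimal parameter, with $\hat y=\eta$, $\hat r=(\tau X,v)$, and $\delta(v)=1$. Moreover $z_t=z''$, and $d(z_t;v)\ge\|S\hat r-z''\|=|T\eta|=\sqrt R$.

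(iii) Now $P$ and $Q$ are orthogonal projections. Let $p=PSq$, and let $C$ be the restriction of $PA$ to $K^\perp$. Then $0\le C\le I$, and (2.2) becomes $(I-tC)y=p$.

Let $\mu$ be the spectral measure of $C$ for the vector $\hat y$, with the additional mass $\kappa^2(1-\|\hat r\|^2)$ at the point $1$. This mass is present only if $\tau=1$. Consequently, for continuous $\psi$,
$$\delta(v)^2=\int d\mu,\qquad X^2=\int c\,d\mu,\qquad(\psi(C)p,p)=\int\psi(c)(1-\tau c)^2d\mu. \tag{3.8}$$
We shall use Schwarz's inequality in the form
$$(Z+\tau X)^2\le(m+\tau)(Z^2/m+\tau X^2),\qquad m>0. \tag{3.9}$$
Take $m=1-(t+\tau)/2$ and put $g=(1-\tau c)/(1-tc)$. Then (3.5), (3.8), and (3.9) give $d(z_t;v)^2\le\int F\,d\mu$, where
$$F=c[\tau+(1-t)g]^2+(1-c)g^2+\frac{\tau c}{m}[m-(1-t)g]^2.$$
In terms of $\xi=(1-c)/(1-tc)\in[0,1]$ we have
$$\tau+(1-t)g=1+(\tau-t)\xi,\qquad g=1-\frac{(\tau-t)c}{1-tc},\qquad1-\xi=\frac{(1-t)c}{1-tc}.$$
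Therefore
$$F=1+\frac{(t-\tau)^2}{4}\Big[\frac{4\xi(1-\xi)}{1-t}+\frac{\tau c}{m}(1-2\xi)^2\Big].$$
Since $4\xi(1-\xi)+(1-2\xi)^2=1$, (3.4) follows.

For sharpness we introduce a *model problem*, which will be used again. Given an $n\times n$ diagonal matrix $C$ with diagonal entries in $(0,1)$, let $B=\Sigma=\mathbb R^n\times\mathbb R^n$ and
$$N(v,h)=v,\qquad S(v,h)=\big(v+C^{1/2}h,\ (I-C)^{1/2}h\big),\qquad K=\{0\}\times\mathbb R^n.$$
We identify $K$ and $K^\perp$ with $\mathbb R^n$. Then $\kappa=1$, $p=v$, the matrix $C$ is the operator $C$ above, and
$$z_t=t[C(I-C)]^{1/2}(I-tC)^{-1}v.$$
Given $\tau\in[0,1]$, any $y\ne0$ can be scaled so that $|(I-\tau C)y|^2+\tau^2(Cy,y)=1$. By (2.3) and part (i), $\tau$ is then an optimal parameter, with
$$v=(I-\tau C)y,\qquad\hat z=\tau[C(I-C)]^{1/2}y,\qquad\delta(v)=|y|. \tag{3.10}$$
For $n=1$ and $C=1/(2-t)$ we find that
$$|z_t-\hat z|^2=\frac{(t-\tau)^2}{4(1-t)}\,\delta(v)^2.$$
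Together with (3.2), this proves the last assertion. ∎

## 4. The best linear approximation operator

Let
$$w=2\cos\frac\pi7=1.80193\ldots,\qquad\gamma=(w-1)\sqrt w=1.07649\ldots.$$
We shall reach the factor $\gamma$ by extrapolating from two solutions of (2.2). We first give a criterion which applies to a wider class of operators.

**LEMMA 4.1.** *Let $R>1$, and let $\psi$ be a continuous real function on $[0,1]$ such that*
$$c(1-c)\psi^2\le R-1,\qquad(1-c)[1-(1-c)\psi]^2\le R(R-1). \tag{4.1}$$
*Then $a(c)=c[1-(1-c)\psi]^2$ and $b(c)=(1-c)[1+c\psi]^2$ satisfy*
$$(1-\tau c)\Big(\frac a{R-\tau}+\frac bR\Big)\le1\qquad\text{for }c,\tau\in[0,1]. \tag{4.2}$$
*If $K$ is a closed subspace, the linear operator $Lv=Q[Sq+A\psi(C)p]$ satisfies $d(Lv;v)^2\le R\,\delta(v)^2$ for all admissible $v$.*

Proof. We have $a+b=1+c(1-c)\psi^2\in[1,R]$. For fixed $c$ the function
$$G(\tau)=\Big(\frac a{R-\tau}+\frac bR\Big)^{-1}=\frac{R(R-\tau)}{aR+b(R-\tau)}$$
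is concave on $[0,1]$, and $G(0)\ge1$. Moreover,
$$\frac{1-c}{G(1)}=(1-c)\frac{a+b}R+\frac{(1-c)a}{R(R-1)}\le(1-c)+c=1.$$
Hence $G(\tau)\ge1-\tau c$, which is (4.2).

If $K$ is a subspace, then $Sq-Lv=Af+(I-A)g$, where
$$f=p-(I-C)\psi(C)p,\qquad g=p+C\psi(C)p.$$
These vectors lie in $K^\perp$, so $|f|_1^2=(a(C)p,p)$ and $|g|_0^2=(b(C)p,p)$. We apply Lemma 2.2(a), then (3.9) with $m=R-\tau$, and then (3.8) and (4.2). The result is
$$d(Lv;v)^2\le R\int\Big[\tau c+(1-\tau c)^2\Big(\frac a{R-\tau}+\frac bR\Big)\Big]d\mu\le R\int d\mu=R\,\delta(v)^2.\qquad∎$$

**THEOREM 4.1.** *If $K$ is a closed subspace, the linear operator*
$$Lv=z_0+2w\,(z_{2-w}-z_0) \tag{4.3}$$
*satisfies $d(Lv;v)\le\gamma\,\delta(v)$ for every admissible $v$. There is a problem with $B=\Sigma=\mathbb R^2$ and $\dim E=\dim K=1$ in which no linear operator into $K$ achieves a smaller constant.*

Proof. Put $R=\gamma^2=w(w-1)^2$. The equation $w^3-w^2-2w+1=0$ gives
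$$w(2-w)(w+1)=1,\qquad(R-1)(w-1)(w+1)^2=1. \tag{4.4}$$
Since $z_t-z_0=tQA(I-tC)^{-1}p$, the operator (4.3) has the form in Lemma 4.1, with
$$\psi(c)=\frac2{(w+1)D},\qquad D=1-(2-w)c. \tag{4.5}$$
Because $D=(1-c)+(w-1)c$, we have $D^2\ge4(w-1)c(1-c)$. With (4.4) this gives the first inequality of (4.1). Next,
$$1-(1-c)\psi=\frac{(w-1)(1+wc)}{(w+1)D},\qquad R(R-1)=\frac{w(w-1)}{(w+1)^2}. \tag{4.6}$$
The second inequality of (4.1) therefore follows from the identity
$$wD^2-(w-1)(1-c)(1+wc)^2=(1-wc)^2[1+(w-1)c].$$
This proves the upper bound.

For the lower bound, consider the model problem with $n=1$ and $C=c$. A linear operator has the form $v\mapsto xv$. As $v$ runs through $(0,1]$, the ratio $\sigma=s/v$ runs through $[0,\infty)$. Maximizing over $|h|\le s$, we find that
$$v^{-2}d(xv;v)^2=1+x^2+\sigma^2+2\sigma\big|\sqrt c-x\sqrt{1-c}\big|. \tag{4.7}$$
The choice $x=\sqrt{c/(1-c)}$ shows that
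$$v^{-2}\delta(v)^2\le\sigma^2+\frac1{1-c}. \tag{4.8}$$

Take $c=1/w$ and $x_0=\sqrt{R-1}$. If $x\ge x_0$, choose $\sigma=0$. Then $\delta(v)=v$, and $d(xv;v)^2\ge R\,\delta(v)^2$.

If $x\le x_0$, choose $\sigma=\sqrt w\,(w^2-1)$. By (4.4),
$$\sqrt c-x_0\sqrt{1-c}=\frac{\sqrt w}{w+1}=(R-1)\sigma,\qquad(R-1)\sigma^2=w(w-1).$$
Since $x_0<1<\sigma\sqrt{1-c}$, the right side of (4.7) is decreasing for $x\le x_0$. It is therefore at least
$$R+\sigma^2+2(R-1)\sigma^2=R\sigma^2+w^2(w-1)=R\Big(\sigma^2+\frac1{1-c}\Big).$$
By (4.8) we again have $d(xv;v)^2\ge R\,\delta(v)^2$. ∎

We remark that (4.7) and (4.8) with $x=0$, $c=1/3$, and $\sigma=\sqrt3$ show that the projected center $z_0$ does lose the full factor $\sqrt{4/3}$ in the present class of problems.

One can come within $0.0006$ of the best constant without solving (2.2) at all.

**COROLLARY 4.1.** *If $K$ is a closed subspace, then $L'v=Q(I+\frac45AP)Sq$ satisfies, for every admissible $v$,*
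$$d(L'v;v)\le\frac{\sqrt{29}}5\,\delta(v)=(1.07703\ldots)\,\delta(v).$$

Proof. Take $\psi=4/5$ and $R=29/25$. The maxima of the left sides in (4.1) are $4/25$ and $5/27$, and $5/27<116/625$. ∎

A linear method makes no use of the bound on $\|u\|$, which enters the problem only through $s$. In this form the result extends to convex sets.

**THEOREM 4.2.** *Let $K$ be nonempty, closed, and convex, and let $v$ be admissible. There is a $t\in(0,1)$, depending only on $Sq$, $A$, and $K$, such that $d(z_t;v)\le\gamma\,\delta(v)$. No rule which uses only $Sq$, $A$, and $K$ achieves a smaller constant in all problems.*

Proof. If $Sq\in K$, then $z_t=Sq$ for all $t<1$. This is optimal, since $\tau=1$ and $\hat y=0$ satisfy (2.4).

Otherwise $y_t\ne0$, and $c=c(t)=|y_t|_1^2/\|y_t\|^2$ is continuous on $[0,1)$. Let $\psi$ be given by (4.5), and let $R=\gamma^2$. By (4.6), the values of $\psi/(1+c\psi)$ lie in a compact subinterval of $(0,1)$. Hence the equation $t=\psi(c)/(1+c\psi(c))$ has a root, and we take the smallest one.

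Put $\ell=(1-tc)\|y_t\|$. The equation for $t$ gives $(1-t)^2|y_t|_1^2=a\ell^2$ and $|y_t|_0^2=b\ell^2$. From (3.6) and Schwarz's inequality,
$$\ell^2\le\big[(1-\tau)\sqrt c\,X+\sqrt{1-c}\,Y\big]^2\le(1-\tau c)\big[(1-\tau)X^2+Y^2\big].$$
Now (3.5), (3.9) with $m=R-\tau$, and (4.2) give
$$d(z_t;v)^2\le R\tau X^2+R\ell^2\Big(\frac a{R-\tau}+\frac bR\Big)\le R(X^2+Y^2).$$

For the last assertion, take the two values of $v$ used in the lower bound of Theorem 4.1, and in each case replace $S$ by $S/v$. The two problems then have the same $Sq$, $A$, and $K$, so the rule gives the same answer $x$ in both. By (4.7) and the argument following it, the loss is at least $\gamma$ in one of them. ∎

## 5. Error bounds for piecewise linear approximations

In this section $K$ is a closed subspace. Let $\gamma_k$ be the infimum of the numbers $\Gamma$ such that every problem has $k$ linear operators $L_j:E\to K$ with
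$$\min_{1\le j\le k}d(L_jv;v)\le\Gamma\,\delta(v)\qquad\text{for all admissible }v.$$
Theorem 4.1 states that $\gamma_1=\gamma$. Define
$$\nu_0=0,\qquad\nu_j=\sqrt{(\nu_{j-1}+1)(\nu_{j-1}+3)},$$
and, for a given $k$, let $t_j=1-(\nu_{j-1}+1)^2/\nu_k^2$ for $1\le j\le k$. These parameters lie in $(0,1)$ and do not depend on the problem.

**THEOREM 5.1.** *If $K$ is a closed subspace, then for every admissible $v$,*
$$\min_jd(z_{t_j};v)^2\le(1+\nu_k^{-2})\,\delta(v)^2\le\Big(1+\frac1{3k^2}\Big)\delta(v)^2. \tag{5.1}$$
*The first bound is asymptotically the best possible among all families of $k$ linear operators:*
$$\lim_{k\to\infty}k^2(\gamma_k^2-1)=\lim_{k\to\infty}k^2\nu_k^{-2}=\frac14. \tag{5.2}$$

Proof. Let $\beta=\sqrt{1-\tau}$, choose $j$ with $\nu_{j-1}\le\beta\nu_k\le\nu_j$, and put $\alpha=\sqrt{1-t_j}=(\nu_{j-1}+1)/\nu_k$. If $\beta\le\alpha$, the factor in (3.4) exceeds $1$ by at most
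$$\frac{(\alpha^2-\beta^2)^2}{2(\alpha^2+\beta^2)}\le(\alpha-\beta)^2\le\nu_k^{-2}.$$
If $\beta\ge\alpha$, the excess is $(\beta^2-\alpha^2)^2/(4\alpha^2)$. This is at most $\nu_k^{-2}$, because $\nu_j^2-(\nu_{j-1}+1)^2=2(\nu_{j-1}+1)$. The recursion shows that $\nu_j-\nu_{j-1}$ is at least $\sqrt3$ and tends to $2$. This proves (5.1), and shows that $\limsup k^2(\gamma_k^2-1)\le\lim k^2\nu_k^{-2}=1/4$.

For the reverse inequality, fix $\varepsilon\in(0,1)$ and disjoint closed intervals $J_1,\dots,J_n$ in $[0,1)$. Let $e_i$ be the left end of $J_i$, and put
$$c_i=\frac1{2-e_i},\qquad\Lambda=\sqrt{1+n\varepsilon^2},\qquad h_k=\sqrt{\gamma_k^2-1+k^{-3}}.$$
Then $h_k\to0$. Consider the model problem in which each $c_i$ is an eigenvalue of $C$ of multiplicity $2kn$. It has operators $L_1,\dots,L_k$ which achieve the constant $\sqrt{1+h_k^2}$. By (3.2), for each admissible $v$ there is a $j$ with
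$$|L_jv-\hat z|\le h_k\,\delta(v). \tag{5.3}$$

Choose in succession unit vectors $g_i$ with $Cg_i=c_ig_i$ which are orthogonal to $L_jg_l$ and $L_j^*g_l$ for all $j$ and all $l<i$. This is possible because there are fewer than $2kn$ conditions at each step. Then $(L_jg_l,g_i)=0$ for $l\ne i$. Write
$$x_{jl}=(L_jg_l,g_l),\qquad\xi_l(\tau)=\frac{\tau\sqrt{c_l(1-c_l)}}{1-\tau c_l}.$$

For $\tau\in J_i$, use the data (3.10) with $y$ proportional to $g_i+\varepsilon\sum_{l\ne i}g_l$, and assign to $\tau$ an index $j$ for which (5.3) holds. Taking the component along $g_l$ gives
$$|x_{jl}-\xi_l(\tau)|\le\frac{h_k\Lambda}{1-\tau c_l}\cdot\begin{cases}1,&l=i,\\ \varepsilon^{-1},&l\ne i.\end{cases} \tag{5.4}$$
We also have
$$\xi_l(\tau)-\xi_l(\tau')=\frac{(\tau-\tau')\sqrt{c_l(1-c_l)}}{(1-\tau c_l)(1-\tau'c_l)}.$$

Suppose that $\tau$ and $\tau'$ are assigned the same index. By (5.4) with $l=1$,
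$$|\tau-\tau'|\le\frac{2h_k\Lambda}{\varepsilon\sqrt{c_1(1-c_1)}}.$$
For large $k$ they must therefore lie in the same interval $J_i$. Then (5.4) with $l=i$ gives
$$|\tau-\tau'|\le\frac{2h_k\Lambda(1-e_ic_i)}{\sqrt{c_i(1-c_i)}}=4h_k\Lambda\sqrt{1-e_i}.$$
Thus each index serves at most one interval $J_i$, and within it a set of at most this diameter. Counting indices, we find that for large $k$
$$k\,h_k\ge\frac1{4\Lambda}\sum_{i=1}^n\frac{|J_i|}{\sqrt{1-e_i}}.$$
Let $k\to\infty$ and then $\varepsilon\to0$. The intervals can be chosen to make the sum arbitrarily close to $\int_0^1(1-\tau)^{-1/2}d\tau=2$. Hence $\liminf kh_k\ge1/2$, which completes the proof of (5.2). ∎

Since $\nu_4>7.4$, four fixed multipliers always suffice to come within one percent of the optimal error.

The index $j$ can be found without computing $\tau$. We have
$$\|r_t\|^2=\|q\|^2+\kappa^{-2}t^2\big(C(I-tC)^{-2}p,p\big).$$
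If $Cp=0$, then $Ap=0$ and all the $z_t$ coincide. Otherwise $\|r_t\|$ is strictly increasing in $t$, and (2.4) and (3.8) show that, for $t<1$, $\|r_t\|\le1$ exactly when $t\le\tau$. One may therefore take the first $j\ge1$ for which $\|r_t\|\le1$ at $t=1-\nu_j^2/\nu_k^2$. Each of these tests is a fixed quadratic inequality in $v$.

## 6. Examples

**EXAMPLE 6.1.** We compare (4.3) with the linear operators of [3] and [12, Section 5], which minimize $\sup_vd(Lv;v)=\|S-LN\|$. For $0<\theta<\pi/2$ let
$$S=\begin{pmatrix}\sin\theta&\cos\theta\\0&\sin\theta\end{pmatrix},\qquad N=(1\ \ 0),\qquad K=\{0\}\times\mathbb R.$$
If $Lv=(0,xv)$, the columns of $S-LN$ are $(\sin\theta,-x)$ and the unit vector $(\cos\theta,\sin\theta)$. The norm takes its least value $1$ exactly when these are orthogonal, that is, when $x=\cos\theta$. At $v=1$ this operator has error $1$, while $\delta(1)=\sin\theta$. The loss is unbounded as $\theta\to0$.

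The operator (4.3) loses at most the factor $\gamma$ at every $v$. It therefore also loses at most this factor in the supremum over $v$.

**EXAMPLE 6.2.** Consider the problem of [12, Example 6.1],
$$\mathcal Df\equiv-f''+V(x)f=u\quad\text{in }(0,1),\qquad f(0)=f(1)=0,$$
with $V$ bounded and nonnegative, and let $Su=f$. Here $B=H_0^1(0,1)$ with the norm $\|u'\|_{L^2}$, and $\Sigma=H^2\cap H_0^1$ with the norm $\|\mathcal Df\|_{L^2}$. The data are the values of $u$ at the interior points of a mesh whose longest interval has length $H$. Let $K$ be spanned by given functions $f_1,\dots,f_m\in\Sigma$.

We identify $\Sigma$ with $L^2$ by means of $\mathcal D$. Then $S$ is the inclusion map, $q$ is the piecewise linear interpolant of the data, and $\kappa=H/\pi$. The function $p$ is the residual of the least squares fit of $q$ by $\mathcal Df_1,\dots,\mathcal Df_m$. The function $\varphi=S\Pi S^*p$ satisfies $-\varphi''=p$ on each mesh interval and vanishes at the mesh points, so it is found by two integrations.

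Corollary 4.1 tells us to choose the coefficients $a_j$ which minimize
$$\Big\|\,q+\frac{4\pi^2}{5H^2}\,\varphi-\sum_ja_j\mathcal Df_j\Big\|_{L^2}.$$
The maximum error of $\sum a_jf_j$ is then at most $\sqrt{29}/5$ times that of the optimal nonlinear approximation. This holds for every mesh, every choice of the $f_j$, and every bound on $\|u'\|_{L^2}$ compatible with the data.

## Bibliography

1. A. Beck and Y. C. Eldar. Regularization in regression with bounded noise: a Chebyshev center approach. *SIAM J. Matrix Anal. Appl.* 29 (2007), pp. 606–625.
2. F. E. Browder. Fixed-point theorems for noncompact mappings in Hilbert space. *Proc. Nat. Acad. Sci. U.S.A.* 53 (1965), pp. 1272–1276.
3. C. Davis, W. M. Kahan, and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.* 19 (1982), pp. 445–469.
4. S. Foucart and C. Liao. Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter? arXiv:2111.02601.
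5. A. Garulli, B. Z. Kacewicz, A. Vicino, and G. Zappa. Reliability of projection algorithms in conditional estimation. *J. Optim. Theory Appl.* 101 (1999), pp. 1–14.
6. A. Garulli, A. Vicino, and G. Zappa. Conditional central algorithms for worst-case set membership identification and filtering. *IEEE Trans. Automat. Control* 45 (2000), pp. 14–23.
7. M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*, ed. R. Langer, Univ. of Wisconsin Press, Madison, 1959, pp. 117–190.
8. P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144 (1969), pp. 381–389.
9. B. Z. Kacewicz, M. Milanese, and A. Vicino. Conditionally optimal algorithms and estimation of reduced order models. *J. Complexity* 4 (1988), pp. 73–85.
10. C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, New York, 1977.
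11. P. Paruchuri and D. Chatterjee. A numerical algorithm for attaining the Chebyshev bound in optimal learning. arXiv:2307.01304.
12. H. F. Weinberger. Optimal numerical approximation of a linear operator. *Linear Algebra Appl.* 52/53 (1983), pp. 717–737.
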